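# Multivariate Varying-Coefficient BART with Many Outcomes: When Joint Estimation Loses to Separate Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many outcomes are often modeled jointly so that they can borrow strength from one another. For `multiVCBART`, which combines outcome-specific tree ensembles with a graphical horseshoe prior, Ghosh and Deshpande (2026) derive near-minimax contraction rates under a growth condition on the number of active coefficient functions. We show that beyond this growth rate, joint estimation does harm. We work on a regular grid, with a fixed number of trees, polynomially many outcomes, and a sparse, well-conditioned true precision matrix, which may be the identity.

In the intercept-only model with one modifier, let the $q$ means be *any* functions in a Hölder ball of smoothness $\beta>1$ whose maximal slopes are bounded away from zero. The joint posterior attains the per-outcome rate $(\log n/n)^{1/3}$ of separate fits if and only if $q=O((n/\log n)^{2/3})$. For $q\ge n$ its rate is at best $n^{-1/(2\beta+1)}$ up to logarithms, a bound that worsens as the truth becomes smoother. For linear means with slopes of order one and $q\le n^{1-\delta}$, the exact rate is $\max\{(\log n/n)^{1/3},\,q\log n/n\}$. Above the threshold the posterior precision matrix is nearly singular. Bounding its smallest eigenvalue from below in the prior restores the rate of separate fits for all polynomial $q$.

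## 1 Introduction

Drug screens and expression studies can record about as many outcomes as samples. An analyst may fit the outcomes one at a time, or fit them together and learn their residual dependence along the way. A flexible version of the second approach is the multivariate varying-coefficient model

$$
\boldsymbol Y_i\sim\mathcal N_q\big(\boldsymbol B(\boldsymbol x_i)^\top\boldsymbol z_i,\ \Omega^{-1}\big),\qquad i=1,\dots,n, \tag{1}
$$

with independent observations, covariates $\boldsymbol z_i\in\mathbb R^p$ and effect modifiers $\boldsymbol x_i\in[0,1]^d$. The `multiVCBART` method of Ghosh and Deshpande (2026), hereafter GD, gives each entry of $\boldsymbol B$ its own BART ensemble (Chipman et al., 2010). It gives $\Omega$ a graphical horseshoe prior (Li et al., 2019).

Suppose each outcome has a bounded number of active $\alpha$-Hölder coefficient functions. GD's rate then amounts to an error of $\sqrt{\log n}\,n^{-\alpha/(2\alpha+d)}$ per outcome, and their Assumption A3 requires

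$$
q\log n=o\big(n^{2\alpha/(2\alpha+d)}\big). \tag{2}
$$

Condition (2) looks like a by-product of working in the Hellinger distance, which saturates once the total error is of order one. Separate fits need no such condition, so one might expect that a better proof would remove it. We show that it cannot be removed for this prior.

### 1.1 Related work

The case for joint modeling goes back to Zellner (1962). Contraction rates for single-outcome tree models were obtained by Ročková and van der Pas (2020) and Ročková and Saha (2019), and for sparse varying coefficients by Ghosh, Bhogale and Deshpande (2025). Heo and Jeong (2026) prove a contraction lower bound for single-outcome, axis-aligned BART. The loss studied here has a different origin, since it disappears when the same ensembles are fitted separately.

For linear means, Ning et al. (2020) and Shen and Deshpande (2022) prove joint contraction when the total complexity is $o(n)$. The latter restrict the prior to precision matrices with eigenvalues bounded away from zero. So do Sagar et al. (2021), who describe the restriction as technical in their mean-zero setting. In model (1) with many outcomes, it changes the rate by a power of $n$.

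Some negative findings are closer to ours. Sarkar et al. (2023) show that posterior means of unstructured covariance matrices are inconsistent when $q\asymp n$. J. Ghosh and Li (2025) find that estimating a non-diagonal covariance can degrade coefficient estimates under weak signals and collinearity. In genetics, hidden-factor corrections are known to explain away regulators with broad effects (Fusi et al., 2012). Our mechanism is a form of explaining away, but the model contains no latent factors, and Theorem 1 needs no signal shared among the outcomes.

### 1.2 Our contributions

All results assume a regular grid, a fixed number of trees, polynomially many outcomes, and a sparse, well-conditioned true precision matrix.

First, for one modifier, we prove a lower bound that holds at *every* truth with smoothness $\beta>1$ and non-negligible slopes (Theorem 1). In the intercept-only model, it identifies up to a constant factor the number of outcomes at which joint estimation starts to lose (Corollary 1).

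Second, in the intercept-only model with a common mean shape that is hard for trees to approximate, we find the exact contraction rate on a range of $q$ extending polynomially past the threshold (Theorem 2). This shows that the exponent in (2) cannot be increased for any $d$ and any $\alpha<1$ either.

Third, for a fixed number of covariates, we show that a lower bound on the eigenvalues of $\Omega$ in the prior removes the need for (2) (Theorem 3).

Section 2 specifies the prior. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses their limits. The Supplementary Materials contain all proofs.

## 2 Multivariate varying-coefficient BART

Each coefficient function $B_{jr}$ is a sum of $M$ axis-aligned regression trees. The *intercept-only model* is the case $p=1$, $z_i\equiv1$, which GD use in their SUR-type experiment. In that model $B_{1r}$ is the mean of outcome $r$, and GD's functional restricted eigenvalue condition holds with constant one.

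### 2.1 Prior specification on $(\boldsymbol B,\Omega)$

We use the prior $\Pi$ of GD's Section 2.1, under which $\boldsymbol B$ and $\Omega$ are independent. All hyperparameters, including $M$, are fixed.

**Prior on $\boldsymbol B$.** A node at depth $h$ splits with probability $\gamma^h$, where $0<\gamma<1/2$. Its splitting variable is drawn from $\boldsymbol\pi_{jr}\sim\mathrm{Dirichlet}(\theta_{jr}/d,\dots,\theta_{jr}/d)$, with $\theta_{jr}/(\theta_{jr}+d)\sim\mathrm{Beta}(1,1/2)$. The cutpoint is uniform among those available, and the node is terminal if there is none. Given the scales, the leaves of ensemble $(j,r)$ are independent $\mathcal N(0,\tau_B^2\lambda_{jr}^2/M)$. The scales $\lambda_{jr}\sim\mathcal C^+(0,1)$ and $\tau_B\sim\mathcal C^+(0,\sigma_B)$ are independent.

**Prior on $\Omega$.** The diagonal entries are independent $\mathrm{Gamma}(a_0,b_0)$. The off-diagonal entries are conditionally independent $\mathcal N(0,\tau_\Omega^2\lambda_{\Omega,rs}^2)$, with $\lambda_{\Omega,rs}\sim\mathcal C^+(0,1)$ and $\tau_\Omega\sim\mathcal C^+(0,\sigma_\Omega)$. This law is then conditioned on $\Omega\succ0$.

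## 3 Theoretical results

### 3.1 Notations and Definitions

Write $\Theta=(\boldsymbol B,\Omega)$. The truth $\Theta_0$ may depend on $n$, and $P_0$ is its law. Let $\eta$ be the $n\times q$ matrix of means in (1), and put

$$
\|f\|_{2,n}^2=\frac1n\sum_{i=1}^nf(\boldsymbol x_i)^2,\qquad \mathrm{err}(\Theta)=\frac{\|\eta-\eta_0\|_F}{\sqrt{nq}}.
$$

Thus $\mathrm{err}(\Theta)$ is the root mean squared error per outcome.

An event holds *with high posterior probability* (w.h.p.p.) if its posterior probability tends to one in $P_0$-probability. *Most outcomes* means at least $0.9q$ of them. We write $\mathcal H^\alpha$ for a Hölder ball of fixed radius on $[0,1]^d$. The positive constants $c,C$ depend only on the constants fixed in the assumptions and the prior.

We call $f$ **$\alpha$-hard** if, for some fixed $c>0$ and every $L\le cn$, each sum of trees $g$ with at most $L$ leaves in total satisfies $\|f-g\|_{2,n}\ge cL^{-\alpha/d}$. By Lemma S2, $f(x)=x$ is $1$-hard for $d=1$. For every $d$ and $\alpha<1$, the same lemma gives a fixed $\alpha$-Hölder function that is $\alpha$-hard.

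### Model Assumptions

Fix $d$, $p_0$, $A$ and $\alpha\in(0,1]$.

- **A1 (Design).** $n=2^{Jd}$, and the $\boldsymbol x_i$ are the centers of the dyadic cubes of side $2^{-J}$. The candidate cutpoints are the multiples of $2^{-J}$, and $|z_{ij}|\le A$.
- **A2 (Smoothness).** $B_{0,jr}\in\mathcal H^\alpha$ for $j\le p_0$, and $B_{0,jr}\equiv0$ for $j>p_0$.
- **A3 (Growth).** $p_0\le p\le n^A$ and $1\le q\le n^A$.
- **A4 (True precision).** The eigenvalues of $\Omega_0$ lie in a fixed interval $[\underline\lambda,\bar\lambda]\subset(0,\infty)$, and its graph has at most $Aq$ edges.

Define

$$
m=\frac n{\log n},\qquad \varepsilon_n=m^{-\alpha/(2\alpha+d)},\qquad \kappa_n=\max\big\{1,\ \varepsilon_n^2\min(q,m)\big\}.
$$

Here $\varepsilon_n$ is the single-outcome minimax rate over $\mathcal H^\alpha$, up to a logarithm. The factor $\kappa_n$ measures how far $q$ exceeds the threshold $\varepsilon_n^{-2}$.

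### 3.2 Contraction rates

**Proposition 1 (Contraction below the threshold).** *Assume A1–A4, $p=p_0$ and $q=O(\varepsilon_n^{-2})$. Then $\mathrm{err}(\Theta)\le C\varepsilon_n$ w.h.p.p.*

Taking $q=1$ shows that separate fits contract at rate $\varepsilon_n$, uniformly over the outcomes, however many there are. The joint posterior behaves differently.

**Theorem 1 (Lower bound at every smooth truth).** *Assume A1–A4 with $d=\alpha=1$. Fix $\beta>1$ and $c_0>0$. Suppose every $B_{0,jr}$ lies in $\mathcal H^\beta$, and $\sup_x|B_{0,1r}'(x)|\ge c_0$ for every $r$. Put*

$$
s_n=\left\{\frac{\kappa_n}{\log(e\kappa_n)}\right\}^{(2\beta-2)/(2\beta+1)}.
$$

*Then w.h.p.p. most outcomes satisfy*

$$
\|B_{1r}-B_{0,1r}\|_{2,n}\ge c\,s_n\,\varepsilon_n. \tag{3}
$$

*In the intercept-only model, if $\kappa_n\to\infty$, then also $\lambda_{\min}(\Omega)\le Cs_n^{-3}$ w.h.p.p.*

**Corollary 1 (Sharp threshold).** *In the intercept-only model, under the assumptions of Theorem 1, there is a constant $C$ with $\mathrm{err}(\Theta)\le C(\log n/n)^{1/3}$ w.h.p.p. if and only if $q=O\big((n/\log n)^{2/3}\big)$.*

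In particular, the bound on $\boldsymbol B-\boldsymbol B_0$ in GD's Corollary 1 fails by a power of $n$ once $q\ge n^{2/3+\delta}$, at every truth covered by Theorem 1. This lies outside their growth regime and does not contradict their result.

GD's theory also truncates the prior scales. The bound (3) persists under those truncations, provided the exponents $A_B,A_\Omega$ are large enough and the tuning scales $\sigma_{B,n},\sigma_{\Omega,n}$ lie between fixed powers of $n$. See the remark after Lemma S3.

The idea of the proof is as follows. Refining all $q$ ensembles costs prior mass $q$ times over. But when smooth functions are approximated on a common coarse partition, their errors lie close to a space of low dimension $k$. The model can write these errors, greatly magnified, into the residuals of $k$ deliberately misfitted outcomes. Joining those outcomes to all the others takes only $O(kq)$ edges, and it lets the others regress their errors away. Above the threshold, this incorrect explanation has more marginal likelihood than all the accurate ones together.

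For a common mean shape, we can show that this mechanism gives the exact rate.

**Theorem 2 (Exact rate for a common shape).** *Assume A1–A4 in the intercept-only model. Let $B_{0,1r}=a_r+w_rf$, where $1/2\le|w_r|\le1$ and $f$ is $\alpha$-hard. Fix $\delta\in(0,1)$ and put*

$$
\rho_n=\max\left\{\Big(\frac{\log n}n\Big)^{\alpha/(2\alpha+d)},\ \Big(\frac{q\log n}n\Big)^{\alpha/d}\right\}.
$$

*(a) If $q\le\min\{n^{1-\delta},m^{2\alpha/d}\}$, then w.h.p.p. $\mathrm{err}(\Theta)\le C\rho_n$ and most outcomes satisfy $\|B_{1r}-B_{0,1r}\|_{2,n}\ge c\rho_n$.*

*(b) If in addition $\kappa_n\to\infty$, then w.h.p.p. $\lambda_{\min}(\Omega)\le C\log(q\rho_n^2)/(q\rho_n^2)$, and the leading singular component of $\eta-\eta_0$ carries a fraction $1-o(1)$ of its squared Frobenius norm.*

*(c) For any $n^\delta\le q\le n^A$, w.h.p.p. most outcomes satisfy $\|B_{1r}-B_{0,1r}\|_{2,n}\ge c\{(1+n/q)\log n\}^{-\alpha/d}$.*

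Above the threshold the posterior does not concentrate near $\Theta_0$, so the upper bound in (a) cannot come from Hellinger contraction. We instead use rotation invariance to build tests that are valid for all $\Omega$. Their error probability matches our lower bound on the marginal likelihood up to a factor $e^{O(n)}$.

Both theorems point to nearly singular precision matrices. Excluding them is enough to recover the rate.

**Theorem 3 (Contraction under a spectral floor).** *Assume A1–A4 and $p=p_0$. Fix $\omega_\star\in(0,\underline\lambda)$ and condition the prior on $\lambda_{\min}(\Omega)\ge\omega_\star$. Then $\mathrm{err}(\Theta)\le C\varepsilon_n$ w.h.p.p., for every $q\le n^A$.*

Truncating the diagonal of $\Omega$, as GD do, is no substitute. The matrices used in our lower bounds have all diagonal entries in $[\underline\lambda,4\bar\lambda]$.

## 4 A worked example

Take the intercept-only model with $d=1$ and independent unit-variance errors. The table lists the resulting bounds on the per-outcome error. Logarithmic factors are omitted except in the last entry.

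| Fit and truth | $q\asymp n^{0.6}$ | $q\asymp n^{0.9}$ | $q=n$ |
|---|---|---|---|
| Separate fits or spectral floor; any Lipschitz means | $\lesssim n^{-1/3}$ | $\lesssim n^{-1/3}$ | $\lesssim n^{-1/3}$ |
| Joint fit; any means as in Theorem 1 with $\beta=2$ | $\asymp n^{-1/3}$ | $\gtrsim n^{-0.24}$ | $\gtrsim n^{-1/5}$ |
| Joint fit; every mean equal to $x$ | $\asymp n^{-1/3}$ | $\asymp n^{-0.1}$ | $\gtrsim1/\log n$ |

In the last two columns, the joint posterior without a floor also has $\lambda_{\min}(\Omega)\to0$. It reports strong residual dependence among outcomes that are independent.

## 5 Discussion

The exponent in the growth condition (2) marks a real change in the behavior of the `multiVCBART` posterior. Past it, a model that pays separately for every coefficient function can prefer to describe systematic error as residual dependence. A spectral floor removes this incentive.

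Our statements concern draws from the exact posterior. They do not cover the posterior mean or a finite run of the sampler. The hub construction is a device for bounding the marginal likelihood, and we do not claim that posterior graphs have that shape.

Two questions remain open. We have not shown that the exponent in (3) is attained for finite $\beta$. We also have no upper bound above the threshold that holds for all Hölder truths without the spectral floor.

# Supplementary Materials

## S1 Proofs

Throughout, A1–A4 hold, $n$ is large, and $\langle X,X'\rangle=\operatorname{tr}(X^\top X')$. Put $\Delta=\eta-\eta_0$ and $R=\boldsymbol Y-\eta_0$. Under $P_\Theta$ we have $R=\Delta+W$, where $W$ has independent $\mathcal N_q(0,\Omega^{-1})$ rows.

Let $D_n=\int(p_\Theta/p_{\Theta_0})(\boldsymbol Y)\,d\Pi(\Theta)$. For any parameter set $S$, data event $\mathcal E$ and number $b$, Fubini's theorem gives

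$$
\mathbb E_0\big[\Pi(S\mid\boldsymbol Y)\,\mathbb 1_{\mathcal E}\,\mathbb 1\{D_n\ge e^{-b}\}\big]\le e^b\int_SP_\Theta(\mathcal E)\,d\Pi(\Theta). \tag{S1}
$$

This is the standard device of Ghosal et al. (2000), which Castillo (2008) used for lower bounds. We call a deterministic sequence $b$ a **budget** if $P_0(D_n\ge e^{-b})\to1$ and $b\ge qn^{c}$ for some fixed $c>0$.

We use two published inequalities, valid for $u>0$.

- **(F1)** An $n_1\times n_2$ standard Gaussian matrix has operator norm above $\sqrt{n_1}+\sqrt{n_2}+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- **(F2)** If $O$ is uniform on $SO(n)$, $n\ge3$, and $X$ is a fixed $n\times n$ matrix, then $P(\langle X,O\rangle\le-u)\le\exp(-cnu^2/\|X\|_F^2)$ for a universal $c>0$ (Meckes, 2019, Theorem 5.17).

### S1.1 Auxiliary Lemmas

Let $N$ be the total number of leaves in the ensembles with $j\le p_0$. The first lemma is a version of the tree-size bound of Ročková and Saha (2019).

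**Lemma S1.** *For $x\ge(16eMp_0)^2$, we have $\Pi(N\ge qx)\le\exp(-\tfrac14qx\log x)$.*

*Proof.* Condition on the splitting probabilities, so that the trees are independent. In breadth-first order, the $i$th internal node of a tree has depth at least $\lfloor\log_2i\rfloor$, so it splits with probability at most $2/i$. There are at most $4^k$ shapes with $k$ splits. A tree therefore has $k$ splits with probability at most $8^k/k!$.

Let $Q=Mp_0q$ be the number of trees. The total number of splits is $N-Q$, and $\mathbb E\,t^{N-Q}\le e^{8Qt}$. For $y\ge8Q$, Markov's inequality with $t=y/(8Q)$ gives $\Pi(N-Q\ge y)\le(8eQ/y)^y$. Take $y=qx/2$. ∎

**Lemma S2.** *(i) If $d=1$, $f\in\mathcal H^\beta$ with $\beta>1$, and $\sup|f'|\ge c_0$, then $f$ is $1$-hard, uniformly over such $f$.*

*(ii) Let $\alpha<1$, and let $\varrho$ be a power of two with $\varrho^{d-\alpha}\ge3$. Then the Takagi-type function*

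$$
f(\boldsymbol x)=\sum_{i\ge0}\varrho^{-i\alpha}\prod_{u=1}^d\operatorname{dist}(\varrho^ix_u,\mathbb Z)
$$

*is $\alpha$-Hölder and $\alpha$-hard.*

*Proof.* Let $Q$ be a dyadic cube of side $w\ge2^{1-J}$. Let $\chi_Q$ be the product over coordinates of $-1$ on the lower half of the side and $+1$ on the upper half. Write $[f]_Q$ for the average of $f\chi_Q$ over the design points in $Q$.

For the indicator of a box, this average factorizes over coordinates. It vanishes unless the box has a vertex in the interior of $Q$. So if $g$ has at most $L$ leaves, then $[g]_Q=0$ for all but $2^dL$ of the cubes of side $w$.

Suppose a fraction at least $\theta$ of these cubes have $|[f]_Q|\ge h$, and $2^{d+1}L\le\theta w^{-d}$. Cauchy–Schwarz on each cube then gives

$$
\|f-g\|_{2,n}^2\ge\theta h^2/2. \tag{S2}
$$

For (i), $f'$ has constant sign and $|f'|\ge c_0/2$ on an interval whose length is bounded below. Each $Q$ inside this interval has $|[f]_Q|\ge c_0w/8$. Apply (S2) with $w$ a small multiple of $1/L$.

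For (ii), the Hölder bound follows by summing $\varrho^{-i\alpha}\min(1,C\varrho^i\|\boldsymbol x-\boldsymbol x'\|)$. Take $w=\varrho^{-l}/2$. For $i>l$, each factor of the $i$th term is symmetric about the midpoint of the corresponding side of $Q$, so that term contributes zero to $[f]_Q$. For $i\le l$, each factor is affine with slope $\pm\varrho^i$, so the term contributes $\pm\varrho^{-i\alpha}(\varrho^iw/4)^d$. Hence every $Q$ satisfies

$$
|[f]_Q|\ge8^{-d}\varrho^{-l\alpha}\Big(1-\sum_{i\ge1}3^{-i}\Big)=\tfrac12\,8^{-d}\varrho^{-l\alpha}.
$$

Apply (S2) with $\theta=1$ and the smallest admissible $l$. In both cases $w\ge2^{1-J}$ when $L\le cn$. ∎

#### Small-ball Lemma

Call $K$ *dyadic* if $K=2^{ld}\le n$ for an integer $l\ge0$. A *$K$-step function* is a function that is constant on each of the $K$ dyadic cubes of side $2^{-l}$.

**Lemma S3.** *Fix $a\ge1$ and put $\zeta=n^{-a}$. For $j\le p_0$, let $B^\circ_{jr}$ be a $K_{jr}$-step function bounded by $n^a$, and let $B_{jr}^\circ=0$ for $j>p_0$. Let $\Omega^\circ$ have $s$ edges, diagonal entries in $[\underline\lambda,4\bar\lambda]$, and $\lambda_{\min}(\Omega^\circ)>q\zeta$. Then the set*

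$$
\mathcal A=\Big\{\max_{i,j,r}|B_{jr}(\boldsymbol x_i)-B^\circ_{jr}(\boldsymbol x_i)|\le\zeta,\ \ \max_{r,r'}|\omega_{rr'}-\omega^\circ_{rr'}|\le\zeta\Big\}
$$

*satisfies $\Pi(\mathcal A)\ge\exp\{-C(q+s+\sum_{j\le p_0,\,r}K_{jr})\log n\}$.*

*Proof.* Every $\Omega$ in $\mathcal A$ is positive definite. We may therefore work under the law before conditioning on $\Omega\succ0$.

Require both global scales to lie in $[t,2t]$, where $t$ is a fixed negative power of $n$ with $4t(npq+q^2)\le\zeta$. This has probability at least $n^{-C}$. Condition on these scales.

*Null coordinates.* Each value $B_{jr}(\boldsymbol x_i)$ with $j>p_0$, and each off-diagonal entry with target zero, is distributed as $\tau\lambda Z$ with $Z$ standard normal. Since $P(\lambda>x)\le1/x$, it exceeds $\zeta$ in absolute value with probability at most $\tau/\zeta$. By a union bound, all these coordinates meet their constraints with probability at least $1/2$. They are conditionally independent of the remaining coordinates.

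*Active coordinates.* Refining if necessary, assume $K_{jr}\ge2^d$. Impose the following requirements in turn:

1. Each active ensemble and each edge has $\tau\lambda\in[n^a,2n^a]$.
2. Each active ensemble has all splitting probabilities at least $1/(2d)$.
3. Each node of its $M$ trees agrees with a fixed complete binary tree that generates the $K_{jr}$ cubes.
4. Each leaf lies within $\zeta/M$ of $1/M$ times the target value. Each edge and diagonal entry lies within $\zeta$ of its target.

Internal nodes have depth at most $\log_2n$ and at most $n$ cutpoints to choose from, and leaves have depth at least one. So each individual requirement has conditional probability at least $n^{-C}$. There are $O(q+s+\sum K_{jr})$ of them. ∎

*Remark.* Under the conditions stated after Corollary 1, and with $t$ small enough, all these requirements lie inside GD's truncation ranges. The lemma then holds for their truncated prior. The proof of (3) uses the priors on the scales and on $\Omega$ only through this lemma.

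#### KL step

Let $\mathbf B_{j}$ be the $n\times q$ matrix with entries $B_{jr}(\boldsymbol x_i)$, and let $Z_j=\operatorname{diag}(z_{1j},\dots,z_{nj})$, so that $\eta=\sum_jZ_j\mathbf B_j$. Let $P_K$ be the orthogonal projection of $\mathbb R^n$ onto $K$-step functions. Define

$$
G_K=\sum_{j\le p_0}Z_j(I-P_K)\mathbf B_{0,j},\qquad \xi_k(K)=\min_{\operatorname{rank}X\le k}\|G_K-X\|_F^2.
$$

The entries of $G_K$ are bounded by $CK^{-\alpha/d}$, and $G_n=0$.

The next lemma is the main construction. That hub variables induce low-rank dependence is familiar from latent-variable graphical models (Chandrasekaran et al., 2012). Here observed outcomes are made to play that role.

**Lemma S4.** *Let $K\le K'$ be dyadic and let $0\le k\le q/2$ be an integer. Put*

$$
U=qK\log n+k\{n+(q+K')\log n\}+\xi_k(K)+\|G_{K'}\|_F^2.
$$

*With $P_0$-probability tending to one,*

$$
D_n\ge\exp\Big\{-\frac{nk}2\log\big(1+qK^{-2\alpha/d}\big)-CU\Big\}.
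$$

*Proof.* Split each $n\times q$ matrix as $X=(X^+,X^-)$, where $X^+$ holds the first $k$ columns. Let the orthonormal columns of $V\in\mathbb R^{(q-k)\times k}$ be $k$ leading right singular vectors of $G_K^-$. Put $H=G_K^-V$ and $E=G_K^--HV^\top$. Then

$$
\|E\|_F^2\le\xi_k(K),\qquad \|H\|_F^2\le CnqK^{-2\alpha/d}.
$$

*The mean.* For $j\le p_0$, define

$$
\mathbf B_j^{\circ-}=P_K\mathbf B_{0,j}^-,\qquad \mathbf B_j^{\circ+}=P_{K'}\mathbf B_{0,j}^+-(P_{K'}-P_K)\mathbf B_{0,j}^-V,
$$

and set $\mathbf B_j^\circ=0$ for $j>p_0$. The columns of these two blocks are $K$-step and $K'$-step functions, respectively, and are bounded by $C\sqrt q$. With $F=G_{K'}^+-G_{K'}^-V$,

$$
\eta_0-\eta^\circ=(H,\ HV^\top)+(F,\ E),\qquad \|F\|_F^2\le2\|G_{K'}\|_F^2.
$$

*The precision matrix.* Put $\sigma^{-2}=1+qK^{-2\alpha/d}$ and

$$
T=\begin{pmatrix}\sigma I_k&0\\-V&I_{q-k}\end{pmatrix},\qquad \Omega^\circ=T^\top\Omega_0T.
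$$

For $k=0$ this means $\Omega^\circ=\Omega_0$. We have $\|T\|_{\rm op}\le2$ and $\|T^{-1}\|_{\rm op}\le3/\sigma$, and every column of $T$ has norm at least one. So the diagonal of $\Omega^\circ$ lies in $[\underline\lambda,4\bar\lambda]$, and $\lambda_{\min}(\Omega^\circ)\ge c/q$.

The difference $\Omega^\circ-\Omega_0$ has bounded operator norm and vanishes outside the first $k$ rows and columns. Its rank is thus at most $2k$, and $\Omega^\circ$ has at most $(A+k)q$ edges. It follows that

$$
|\operatorname{tr}(\Omega^\circ\Omega_0^{-1})-q|+\|\Omega^\circ-\Omega_0\|_F^2\le Ck,\qquad \det(\Omega^\circ\Omega_0^{-1})=\sigma^{2k}. \tag{S3}
$$

The matrix $T$ sends a vector $(h,Vh)$ to $(\sigma h,0)$. With $\Delta^\circ=\eta^\circ-\eta_0$, this gives

$$
\operatorname{tr}(\Delta^\circ\Omega^\circ\Delta^{\circ\top})\le C\big(\sigma^2\|H\|_F^2+\|F\|_F^2+\|E\|_F^2\big)\le CU, \tag{S4}
$$

because $\sigma^2\|H\|_F^2\le Cn\mathbb 1\{k\ge1\}$.

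*The marginal likelihood.* Under $P_0$, the mean and variance of $\log(p_{\Theta_0}/p_\Theta)$ are

$$
\begin{aligned}
\mathrm{KL}(\Theta)&=\tfrac n2\{\operatorname{tr}(\Omega\Omega_0^{-1})-q-\log\det(\Omega\Omega_0^{-1})\}+\tfrac12\operatorname{tr}(\Delta\Omega\Delta^\top),\\
\mathrm{Var}(\Theta)&=\tfrac n2\operatorname{tr}\{(\Omega\Omega_0^{-1}-I)^2\}+\operatorname{tr}(\Delta\Omega\Omega_0^{-1}\Omega\Delta^\top).
\end{aligned}
$$

By (S3) and (S4), $\mathrm{KL}(\Theta^\circ)\le\frac{nk}2\log\sigma^{-2}+CU$ and $\mathrm{Var}(\Theta^\circ)\le CU$.

Take $\mathcal A$ from Lemma S3. For large $a$, the quantities $p$, $q$, $\|\Delta\|_F$, $\|\Omega\|_{\rm op}$ and $\|\Omega^{-1}\|_{\rm op}$ are bounded on $\mathcal A$ by a power of $n$ that does not depend on $a$. The same is then true of the gradients of KL and Var. So for a large fixed $a$, both functions vary by at most one on $\mathcal A$. Lemma S3 gives $\Pi(\mathcal A)\ge e^{-CU}$.

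By Jensen's inequality,

$$
\log D_n\ge\log\Pi(\mathcal A)-\int\log(p_{\Theta_0}/p_\Theta)\,d\Pi(\Theta\mid\mathcal A).
$$

The integral has variance at most $CU$. It therefore exceeds its mean by $U$ with probability at most $C/U\to0$. ∎

Taking $k=0$ and $K=K'\asymp m\varepsilon_n^2$ shows that

$$
b_\star=Cnq\varepsilon_n^2\quad\text{is a budget.} \tag{S5}
$$

#### Sieve Construction and tests

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Delta^\top\Delta/n$, with orthonormal eigenvectors $v_1,v_2,\dots$. Set $\nu_2=0$ if $q=1$. Define

$$
t_j=\sum_{i\ge j}\nu_i,\qquad \Phi=(1+\nu_1)(1+\nu_2),\qquad \mathcal E_{\rm op}=\{\|R\|_{\rm op}\le a_\star\sqrt n\},
$$

where $a_\star=3/\sqrt{\underline\lambda}$. Note that $t_1=q\,\mathrm{err}(\Theta)^2$. If $q\le n$, then $P_0(\mathcal E_{\rm op})\to1$ by (F1).

**Lemma S5.** *For every $\Theta$, $P_\Theta(\mathcal E_{\rm op})\le(C/\Phi)^{(n-2)/2}$.*

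*Proof.* Let $g$ be a centered spherical Gaussian vector in $\mathbb R^l$ with any positive variance, and let $y$ be fixed with $\|y\|>r$. If $\|y+g\|\le r$, the squared sine of the angle between $g$ and $y$ is at most $r^2/\|y\|^2$. That squared sine has the $\mathrm{Beta}(\frac{l-1}2,\frac12)$ law. Rescaling the beta integral shows that its distribution function at $x$ is at most $x^{(l-1)/2}$. Hence

$$
P(\|y+g\|\le r)\le(r/\|y\|)^{l-1}. \tag{S6}
$$

Put $y_j=\Delta v_j$ and $g_j=Wv_j$. On $\mathcal E_{\rm op}$ we have $\|y_j+g_j\|\le a_\star\sqrt n$. By (S6), the event for $j=1$ has probability at most $\min(1,a_\star^2/\nu_1)^{(n-1)/2}$. This proves the lemma when $\nu_2\le2a_\star^2$.

Otherwise, condition on a value of $g_1$ for which the first event holds, and let $P$ be the projection onto $g_1^\perp$. The squared sine of the angle between $g_1$ and $y_1$ is at most $1/2$, and $y_1\perp y_2$. So $\|Py_2\|^2\ge n\nu_2/2$.

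Given $g_1$, the vector $g_2$ is a multiple of $g_1$ plus an independent spherical Gaussian vector. Thus $Pg_2$ is centered and spherical in $g_1^\perp$. By (S6) with $l=n-1$, the second event has conditional probability at most $(2a_\star^2/\nu_2)^{(n-2)/2}$. Multiply the two bounds. ∎

**Lemma S6.** *Let $b$ be a budget and put $\ell=b/n$. The following hold w.h.p.p.*

*(a) $N\le Cb/\log n$.*

*(b) If $p=p_0$, then $\min\{1,\lambda_{\min}(\Omega)\}\,t_1\le C\ell$.*

*(c) If $p=p_0$ and $q\le n$, then $t_1\le C\ell(1+\nu_1)$. If also $\ell\ge1$, then $t_2\le C\ell\sqrt\Phi$.*

*Proof.* (a) Put $N_0=C_1b/\log n$ and $\mathcal F_n=\{N\le N_0\}$. Since $N_0/q$ is at least a fixed positive power of $n$, Lemma S1 gives $\Pi(\mathcal F_n^c)\le e^{-2b}$ for large $C_1$. Apply (S1) with $\mathcal E$ the whole sample space.

(b) We use a union bound over subspaces, as in Birgé and Massart (2001). The trees of a parameter in $\mathcal F_n$ are encoded by listing fewer than $2N_0$ nodes in preorder, each marked as a leaf or by one of at most $dn$ rules. So there are at most $e^{Cb}$ tree configurations.

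For each configuration, $\Delta$ lies in a linear space of dimension at most $N_0+1$. Under $P_0$, the covariance of the vectorized $R$ is at most $I/\underline\lambda$. By (F1) and a union bound, the event

$$
\mathcal E_1=\big\{\langle\Delta,R\rangle\le C_2\sqrt b\,\|\Delta\|_F\ \text{ for all }\Theta\in\mathcal F_n\big\}
$$

has $P_0$-probability tending to one.

Fix $\Theta\in\mathcal F_n$ with $t_1\ge4C_2^2\ell$. Under $P_\Theta$, the event $\mathcal E_1$ forces $\langle\Delta,W\rangle\le-nt_1/2$. This variable is centered Gaussian with variance at most $nt_1/\lambda_{\min}(\Omega)$. So

$$
P_\Theta(\mathcal E_1)\le\exp\{-n\lambda_{\min}(\Omega)t_1/8\},
$$

and (S1) gives (b).

(c) Fix $\Theta\in\mathcal F_n$, and put $\Delta_1=\Delta$ and $\Delta_2=\Delta-\Delta v_1v_1^\top$. Consider $j=1$, and also $j=2$ if $\ell\ge1$. On $\mathcal E_1\cap\mathcal E_{\rm op}$,

$$
\langle\Delta_j,R\rangle\le C_3n\sqrt{\ell t_1}.
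$$

For $j=2$ this uses $|\langle\Delta v_1,Rv_1\rangle|\le a_\star n\sqrt{\nu_1}$.

We also have $\langle\Delta_j,\Delta\rangle=nt_j$ and $\Delta_j\Delta^\top=\Delta_j\Delta_j^\top$. So if $t_j>2C_3\sqrt{\ell t_1}$, the event $\mathcal E_1\cap\mathcal E_{\rm op}$ forces

$$
\langle\Delta_j,W\rangle\le-nt_j/2,\qquad \|\Delta_jW^\top\|_F\le n\sqrt{t_j}\,(a_\star+\sqrt{\nu_j}). \tag{S7}
$$

Whatever $\Omega$ is, $W$ has the same law as $OW$, with $O$ independent and uniform on $SO(n)$. This substitution leaves the second condition in (S7) unchanged. It turns the first into $\langle\Delta_jW^\top,O\rangle\le-nt_j/2$. Conditioning on $W$ and applying (F2) gives

$$
P_\Theta(\mathcal E_1\cap\mathcal E_{\rm op})\le\exp\{-cnt_j/(1+\nu_j)\}.
$$

By (S1), w.h.p.p.

$$
t_j\le C\max\big\{\sqrt{\ell t_1},\ \ell(1+\nu_j)\big\}.
$$

For $j=1$ this yields $t_1\le C\ell(1+\nu_1)$. For $j=2$, substitute that bound and use $1+\nu_1\le\Phi$ and $1+\nu_2\le\sqrt\Phi$. ∎

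### S1.2 Proof of Proposition 1

The budget (S5) has $\ell=Cq\varepsilon_n^2=O(1)$, and $q\le n$. Lemma S5 and (S1) therefore give $\Phi\le C$ w.h.p.p. Lemma S6(c) then gives $t_1\le Cq\varepsilon_n^2$. ∎

### S1.3 Proof of Theorem 1

Put $\psi=\kappa_n/\log(e\kappa_n)$, so that $1\le\psi\le m^{1/3}$. Choose a dyadic $K\asymp m^{1/3}/s_n$. Then

$$
cm^{1/(2\beta+1)}\le K\le Cm^{1/3}.
$$

We first show that $b=CqK\log n$ is a budget. For $\kappa_n=1$ this is (S5), so assume $q>m^{2/3}$.

*The approximation error has nearly low rank.* Cut $[0,1]$ into $u=\lceil\psi^{3/(2\beta+1)}\rceil$ equal intervals. On each interval, approximate $B_{0,jr}'$ by its Taylor polynomial of degree $\lceil\beta\rceil-2$, and integrate the result from $0$.

This writes $B_{0,jr}$ as a sum of two functions. The first belongs to a linear space of dimension at most $\lceil\beta\rceil u$ that does not depend on $(j,r)$. The second has Lipschitz constant at most $Cu^{1-\beta}$.

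The first parts contribute to $G_K$ a matrix of rank at most $k=p_0\lceil\beta\rceil u$. The second parts contribute entries bounded by $Cu^{1-\beta}/K$. Since $u^{2-2\beta}\le s_n^{-3}\asymp K^3/m$,

$$
\xi_k(K)\le Cnq\,u^{2-2\beta}K^{-2}\le CqK\log n.
$$

Also $k\le Cm^{1/3}\le q/2$.

*The hubs are affordable.* Take $K'\asymp m$. Then $K'\log n\le Cn$ and $\|G_{K'}\|_F^2\le Cnq/m^2\le q$. We claim that

$$
n\log(1+q/K^2)+n+q\log n\le Cq\log n\cdot m^{1/3}/\psi. \tag{S8}
$$

If $q\le m$, then $q\log n\le n=q\log n\cdot m^{1/3}/\kappa_n$ and $q/K^2\le C\kappa_n^3$, which gives (S8). If $q>m$, then $m^{1/3}/\psi\asymp\log n$, and the left side is at most $Cq\log^2n$.

Finally, $km^{1/3}/\psi\le Cm^{1/3}/s_n\le CK$. Multiplying (S8) by $k$ and applying Lemma S4 shows that $b$ is a budget.

*Conclusion.* By Lemma S6(a), $N\le CqK$ w.h.p.p. On that event, most outcomes have at most $10CK$ leaves in the ensemble for $B_{1r}$. By Lemma S2(i), each of them has error at least $c/K\asymp s_n\varepsilon_n$. This proves (3).

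In the intercept-only model it follows that $t_1\ge cq/K^2$. Lemma S6(b) then gives

$$
\min\{1,\lambda_{\min}(\Omega)\}\le CK^3/m\le Cs_n^{-3},
$$

and the right side tends to zero when $\kappa_n\to\infty$. ∎

### S1.4 Proof of Corollary 1

Sufficiency is Proposition 1. If $q/m^{2/3}$ is unbounded, then $s_n\to\infty$ along a subsequence. Theorem 1 gives $\mathrm{err}(\Theta)\ge cs_n\varepsilon_n$ w.h.p.p., which proves necessity. ∎

### S1.5 Proof of Theorem 2

The functions $B_{0,1r}$ are $\alpha$-hard with a common constant. Fix a large constant $\kappa_0$.

If $\kappa_n\le\kappa_0$, then $\rho_n\asymp\varepsilon_n$, and the upper bound in (a) is Proposition 1. By (S5) and Lemma S6(a), w.h.p.p. most outcomes have at most $Cm\varepsilon_n^2$ leaves. Hardness then gives the lower bound in (a).

Now let $\kappa_n>\kappa_0$. The constants below do not depend on $\kappa_0$. Choose dyadic $K\asymp m/q$ and $K'\asymp m$, and put

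$$
\Lambda=q\rho_n^2=\kappa_n^{1+2\alpha/d}\asymp qK^{-2\alpha/d}.
$$

The matrix $G_K$ has rank at most one, so $\xi_1(K)=0$. The bounds on $q$ give $q\log n\le n$ and $\|G_{K'}\|_F^2\le Cn$. Lemma S4 with $k=1$ shows that

$$
b=\frac n2\log\Lambda+Cn
$$

is a budget, with $1\le\ell\le C\log\Lambda$. Since $\Lambda$ is at most a power of $n$, Lemma S5 gives

$$
e^bP_\Theta(\mathcal E_{\rm op})\le(C\Lambda/\Phi)^{(n-2)/2}. \tag{S9}
$$

*Upper bound in (a).* By (S1) and (S9), $\Phi\le C\Lambda$ w.h.p.p. Lemma S6 then gives, w.h.p.p.,

$$
t_2\le C\sqrt\Lambda\log\Lambda,\qquad N\le CqK\log\Lambda. \tag{S10}
$$

Hence $t_1=\nu_1+t_2\le C\Lambda$, that is, $\mathrm{err}(\Theta)\le C\rho_n$.

*Lower bound in (a).* We must remove the factor $\log\Lambda$ from the bound on $N$. For $u$ a power of two, let $S_u$ be the set of parameters that satisfy (S10) and $uqK\le N<2uqK$. This set is empty unless $u\le C\log\Lambda$.

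On $S_u$, at least half of the outcomes have at most $4uK=o(n)$ leaves. Hardness and $\alpha/d\le1$ give $t_1\ge c\Lambda/u^2$. If $\kappa_0$ is large enough, (S10) then implies $t_2\le t_1/2$, so

$$
\Phi\ge\nu_1\ge c\Lambda/(2u^2).
$$

Since $K\ge n^{\delta/2}$ and $qK\log n\asymp n$, Lemma S1 gives $\Pi(S_u)\le e^{-cun}$. By (S9),

$$
e^b\int_{S_u}P_\Theta(\mathcal E_{\rm op})\,d\Pi(\Theta)\le(Cu^2)^{n/2}e^{-cun}\le e^{-cun/2}
$$

for all $u$ above a constant. These bounds sum to $o(1)$, so (S1) gives $N\le CqK$ w.h.p.p. Most outcomes then have $O(K)$ leaves, and hence error at least $cK^{-\alpha/d}\asymp\rho_n$.

*Part (b).* We have shown that $t_1\ge c\Lambda$ w.h.p.p., and $\Lambda\to\infty$. Lemma S6(b) gives $\lambda_{\min}(\Omega)\le C\log\Lambda/\Lambda$. By (S10), $t_2/t_1\le C\log\Lambda/\sqrt\Lambda\to0$.

*Part (c).* Apply Lemma S4 with $k=1$, $K=1$ and $K'=n$. Then $D_n\ge e^{-b}$ with probability tending to one, where $b=C(n+q)\log n$.

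Put $x=C'(1+n/q)\log n$ with $C'$ large. Lemma S1 gives $\Pi(N\ge qx)\le e^{-2b}$, so $N<qx$ w.h.p.p. by (S1). Most outcomes then have at most $10x=o(n)$ leaves, and hardness gives the claim. ∎

### S1.6 Proof of Theorem 3

Conditioning on $\lambda_{\min}(\Omega)\ge\omega_\star$ leaves the prior on $\boldsymbol B$ unchanged, so Lemma S1 still holds.

For $k=0$, the set $\mathcal A$ in the proof of Lemma S4 is centered at $\Omega_0$. It lies inside the conditioning event when $a$ is large, so its prior mass can only increase. Thus (S5) still holds.

The proof of Lemma S6(a) and (b) uses nothing else about the prior. It gives $\min(1,\omega_\star)\,t_1\le Cq\varepsilon_n^2$ w.h.p.p., with no restriction on $q$ beyond A3. ∎
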